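\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathrm{St}(n,m)}

\title{A Short Proof that Muon Converges under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon is an optimizer that moves along an orthogonalized average of stochastic gradients. Iiduka proved its convergence for a nonconvex H\"older-smooth empirical risk when the noise has a bounded $p$-th moment, $1<p\le2$. The main work in this and related analyses is a moment inequality for sums of heavy-tailed vectors. We give a short, self-contained proof that instead takes second moments of the update direction, which is bounded. The inequalities of Bessel and H\"older then handle mini-batching and momentum together, with no loss in the constants. Fatou's lemma replaces the supermartingale convergence theorem, so the proof also covers schedules that violate the original summability conditions.
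\end{abstract}

\section{Introduction}

\subsection{Background}
In empirical risk minimization (ERM), heavy-tailed gradient noise is usually modeled by a bound on its $p$-th moment for some $p\in(1,2]$ \citep{zhang2020}. Under this model, \citet{iiduka2026} analyzed the Muon optimizer \citep{jordan2024} for a nonconvex risk with a H\"older continuous gradient, allowing varying step sizes and batch sizes. The main result of that paper (Theorems 5.1 and 5.2; Theorems 4.1 and 4.2 without momentum) is that the gradient norm has limit inferior zero almost surely, with an explicit bound on its weighted mean. Heavy-tailed analyses of Muon under other smoothness and noise models appear in \citet{yu2026}, \citet{choudhury2026}, \citet{zhanglin2026}, and \citet{hubler2026}.

\subsection{Motivation}
The simplest proofs we know follow the analysis of normalized stochastic gradient descent (SGD) by \citet{cutkosky2020}, which \citet{kovalev2025} and others adapted to Muon. Its deterministic part consists of a descent inequality and an identity for the momentum error. This part is short, and we keep it.

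The difficulty is the remaining sum of noise terms, whose square may have infinite expectation. \citet[Proposition 2.1]{iiduka2026} treats it by induction from a pointwise expansion of $\|X+Y\|^p$, which is used without proof. \citet[Lemma 10]{hubler2025} lift the scalar inequality of \citet{vonbahr1965} to vectors by Gaussian projection. \citet[Lemma 4.3]{liu2025} derive a Burkholder-type inequality from a regret bound in online learning. \citet[Theorem 2.4]{hubler2026} and \citet[Lemma 2.3]{zhanglin2026} use martingale inequalities for general norms. These tools prove more than the present theorem needs. Truncation and symmetrization are more elementary, but their usual forms give a larger constant.

We use the fact that the noise matters only through its inner product with one bounded matrix. We split that matrix into orthogonal increments, one for each sample. The increments are bounded and their second moments have a bounded sum, so H\"older's inequality finishes the estimate. No expansion of a $p$-th power, truncation level, auxiliary randomness, or online algorithm is needed.

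The resulting inequality is not new, and its proof has classical sources. Pairing two martingales increment by increment underlies the duality between martingale type and cotype \citep{pisier1975}. The constant is the one given by Riesz--Thorin interpolation between $L^1$ and $L^2$, as used for Monte Carlo errors \citep[Section 5]{owen2021}. Our contribution is to use this duality with Muon's bounded direction, where it takes a few lines and gives the whole theorem.

\subsection{Main results}
Let $(W_t)$ be generated by Muon with step sizes $\eta_t$, batch sizes $b_t$, and momentum $\beta\in[0,1)$, and put $S_T:=\sum_{t=0}^{T-1}\eta_t$. One argument covers both $\beta=0$ and $\beta>0$.

\subsubsection{Descent property}
Proposition \ref{prop:pair} and Lemma \ref{lem:descent} contain all of the work. For every schedule, they give
\[
\sum_{t=0}^{T-1}\eta_t\E\|\nabla f(W_t)\|\le f(W_0)-f^\star+\sum_{t=0}^{T-1}\eta_tr_t
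\]
with an explicit deterministic remainder $r_t$.

\subsubsection{Convergence}
Suppose that $S_T\to\infty$. Theorem \ref{thm:conv} shows that $\liminf_t\|\nabla f(W_t)\|=0$ almost surely under Iiduka's summability conditions, and also whenever $\eta_t\to0$ and $b_t\to\infty$.

\subsubsection{Convergence rate}
Theorem \ref{thm:upper} gives the $O(1/S_T)$ bound, with constants no larger than those produced by the original proof. One constant is misprinted in Theorem 5.2 of \citet{iiduka2026}. We prove the corrected bound in every dimension and the printed bound for matrices with at least six columns. Appendix \ref{app:constant} shows that the printed bound can fail for scalars. Theorem \ref{thm:lower} gives the matching lower bound.

\subsection*{Notation and definitions}
Throughout, $m\ge n$. On $\mathbb{R}^{m\times n}$ we use $A\bullet B:=\mathrm{Tr}(A^\top B)$ and the Frobenius norm $\|A\|:=\sqrt{A\bullet A}$. Every element of the Stiefel manifold $\St:=\{O\colon O^\top O=I_n\}$ has norm $\sqrt n$. The exponent conjugate to $p\in(1,2]$ is $q:=p/(p-1)\ge2$. Empty sums are zero, and $0^0=1$.

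\section{Nonconvex H\"older-Smooth ERM}

\subsection{Assumptions}
The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb{R}^{m\times n}$, and $\nabla f_\xi$ is the gradient at a random sample $\xi$.

\begin{assumption}\label{ass}
There are $\nu\in(0,1]$, $p\in(1,2]$, $L>0$, $\sigma\ge0$, and $f^\star\in\mathbb{R}$ such that, for all $W,W'$,
\begin{enumerate}
\item[(A1)] $f(W)\ge f^\star$ and $\|\nabla f(W)-\nabla f(W')\|\le L\|W-W'\|^\nu$;
\item[(A2)] $\E[\nabla f_\xi(W)]=\nabla f(W)$ and $\E\|\nabla f_\xi(W)-\nabla f(W)\|^p\le\sigma^p$.
\end{enumerate}
\end{assumption}

\citet{iiduka2026} imposes (A1) on each $f_i$ with a constant $L_i$, which implies (A1) for $f$ with $L=\frac1N\sum_iL_i$. Integrating along a segment gives the usual descent inequality
\begin{equation}\label{eq:smooth}
f(W+D)-f(W)-\nabla f(W)\bullet D
=\int_0^1\bigl(\nabla f(W+uD)-\nabla f(W)\bigr)\bullet D\,\mathrm{d}u
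\le\frac{L\|D\|^{1+\nu}}{1+\nu}.
\end{equation}

\subsection{Useful property of bounded directions}
The next proposition limits the correlation between a bounded matrix and accumulated noise. The matrix may depend on all of the noise terms.

\begin{prop}\label{prop:pair}
Let $\F_0\subset\dots\subset\F_J$ be $\sigma$-fields. For $1\le j\le J$, let $X_j$ be an $\F_j$-measurable random matrix with $\E\|X_j\|^p<\infty$ and $\E[X_j|\F_{j-1}]=0$. Then every random matrix $U$ with $\|U\|\le1$ satisfies
\[
\E\Bigl[U\bullet\sum_{j=1}^JX_j\Bigr]\le2^{\frac2p-1}\Bigl(\sum_{j=1}^J\E\|X_j\|^p\Bigr)^{1/p}.
\]
\end{prop}

\begin{proof}
Put $H_j:=\E[U|\F_j]-\E[U|\F_{j-1}]$. These are the projections of $U$ onto mutually orthogonal subspaces of $L^2$, so Bessel's inequality gives $\sum_j\E\|H_j\|^2\le1$. Since $\|H_j\|\le2$ and $q\ge2$, it follows that $\sum_j\E\|H_j\|^q\le2^{q-2}$. As $X_j$ is $\F_j$-measurable and centered given $\F_{j-1}$, we have $\E[U\bullet X_j]=\E[H_j\bullet X_j]$. By H\"older's inequality,
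\[
\sum_j\E[H_j\bullet X_j]\le\bigl(2^{q-2}\bigr)^{1/q}\Bigl(\sum_j\E\|X_j\|^p\Bigr)^{1/p},
\]
and $(q-2)/q=2/p-1$.
\end{proof}

\section{Muon}
Fix $W_0,M_{-1}\in\mathbb{R}^{m\times n}$, $\beta\in[0,1)$, step sizes $\eta_t>0$, and batch sizes $b_t\in\mathbb{N}$. Let the $\xi_{t,j}$ be independent copies of $\xi$. For $t\ge0$, Muon computes
\begin{equation}\label{eq:muon}
\begin{aligned}
G_t&=\frac1{b_t}\sum_{j=1}^{b_t}\nabla f_{\xi_{t,j}}(W_t),
&M_t&=\beta M_{t-1}+(1-\beta)G_t,\\
O_t&\in\operatorname*{argmin}_{O\in\St}\|O-M_t\|,\qquad
&W_{t+1}&=W_t-\eta_tO_t,
\end{aligned}
\end{equation}
with ties broken by any measurable rule. Assumption \ref{ass} is in force from now on, and we write $g_t:=\nabla f(W_t)$. Each step has length $\sqrt n\,\eta_t$, so $f(W_t)$ and $g_t$ are bounded random variables for each $t$.

\subsection{Descent property}
With $\kappa:=1+\sqrt n$, define
\begin{gather*}
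C_1:=f(W_0)-f^\star,\qquad
C_2:=\frac{Ln^{\frac{1+\nu}2}}{1+\nu},\qquad
C_3:=\kappa\,\E\|M_0-g_0\|,\\
C_4:=\kappa Ln^{\frac\nu2},\qquad
C_5:=2^{\frac2p-1}\kappa(1-\beta)\sigma.
\end{gather*}

\begin{lem}\label{lem:descent}
For all $T\ge1$, the iterates \eqref{eq:muon} satisfy
\begin{equation}\label{eq:main}
\sum_{t=0}^{T-1}\eta_t\E\|g_t\|\le C_1+\sum_{t=0}^{T-1}\eta_tr_t,
\end{equation}
where
\[
r_t:=C_2\eta_t^\nu+C_3\beta^t+C_4\sum_{i=1}^t\beta^i\eta_{t-i}^\nu
+C_5\Bigl(\sum_{i=0}^{t-1}\beta^{pi}b_{t-i}^{1-p}\Bigr)^{1/p}.
\]
\end{lem}

Because the $\ell^p$ norm is at most the $\ell^1$ norm, the last term of $r_t$ is controlled by
\begin{equation}\label{eq:l1}
\Bigl(\sum_{i=0}^{t-1}\beta^{pi}b_{t-i}^{1-p}\Bigr)^{1/p}\le\sum_{i=0}^t\beta^ib_{t-i}^{-1/q}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
Fix $t$. All points of $\St$ have the same norm, so $O_t$ maximizes $M_t\bullet O$ over $\St$. Comparing it with $PR^\top$, where $M_t=P\Sigma R^\top$ is a singular value decomposition with $P\in\St$ and $R$ orthogonal, gives $M_t\bullet O_t\ge\mathrm{Tr}\,\Sigma\ge\|M_t\|$. Put
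\[
U:=O_t-g_t/\|g_t\|,
\]
reading the quotient as $0$ when $g_t=0$. Then $\|U\|\le\kappa$ and $U\bullet M_t\ge0$. Hence
\begin{equation}\label{eq:gap}
\|g_t\|-g_t\bullet O_t=-U\bullet g_t\le U\bullet(M_t-g_t).
\end{equation}
As in \citet{cutkosky2020}, iterating $M_t-g_t=\beta(M_{t-1}-g_{t-1})+\beta(g_{t-1}-g_t)+(1-\beta)(G_t-g_t)$ gives
\[
M_t-g_t=\beta^t(M_0-g_0)+\sum_{i=1}^t\beta^i(g_{t-i}-g_{t-i+1})+\sum_{s=1}^t\sum_{j=1}^{b_s}X_{s,j},
\]
where $X_{s,j}:=(1-\beta)\beta^{t-s}b_s^{-1}(\nabla f_{\xi_{s,j}}(W_s)-g_s)$.

Insert this identity into \eqref{eq:gap} and take expectations. For the first two terms, use the Cauchy--Schwarz inequality and the bound $\|g_s-g_{s+1}\|\le Ln^{\nu/2}\eta_s^\nu$ from (A1). For the third, list the samples in the order in which they are drawn. Since $W_s$ depends only on earlier batches, (A2) shows that $X_{s,j}$ is centered given the preceding samples and that $\E\|X_{s,j}\|^p\le((1-\beta)\beta^{t-s}\sigma/b_s)^p$. Thus Proposition \ref{prop:pair} applies to $U/\kappa$. The three bounds are the last three terms of $r_t$, so
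\[
\E\|g_t\|\le\E[g_t\bullet O_t]+r_t-C_2\eta_t^\nu.
\]
By \eqref{eq:smooth}, $\eta_t\,g_t\bullet O_t\le f(W_t)-f(W_{t+1})+C_2\eta_t^{1+\nu}$. Therefore
\[
\eta_t\E\|g_t\|\le\E f(W_t)-\E f(W_{t+1})+\eta_tr_t.
\]
Summing over $t<T$ and using $f\ge f^\star$ proves \eqref{eq:main}.
\end{proof}

\subsection{Convergence}
Case (C1) below is Theorem 5.1 of \citet{iiduka2026}, and for $\beta=0$ it is Theorem 4.1 there. Case (C2) allows the step size to decay and the batch size to grow arbitrarily slowly.

\begin{thm}\label{thm:conv}
Suppose that $\sum_t\eta_t=\infty$ and that one of the following holds:
\begin{enumerate}
\item[\rm(C1)] $\displaystyle\sum_{t=0}^\infty\eta_t\Bigl(\eta_t^\nu+\beta^t+\sum_{i=1}^t\beta^i\eta_{t-i}^\nu+\sum_{i=0}^t\beta^ib_{t-i}^{-1/q}\Bigr)<\infty$;
\item[\rm(C2)] $\eta_t\to0$ and $b_t\to\infty$.
\end{enumerate}
Then the iterates \eqref{eq:muon} satisfy $\liminf_{t\to\infty}\|\nabla f(W_t)\|=0$ almost surely.
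\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
By \eqref{eq:l1}, (C1) gives $\sum_t\eta_tr_t<\infty$. Condition (C2) gives $r_t\to0$, since the convolution of a summable sequence with a null sequence is null. In either case the right side of \eqref{eq:main} is $o(S_T)$, which forces $\liminf_t\E\|g_t\|=0$. By Fatou's lemma, $\E[\liminf_t\|g_t\|]=0$.
\end{proof}

\subsection{Convergence rate}

\subsubsection{Upper convergence bound}

\begin{thm}\label{thm:upper}
For every schedule and all $T\ge1$, the iterates \eqref{eq:muon} satisfy
\begin{multline*}
\frac1{S_T}\sum_{t=0}^{T-1}\eta_t\E\|\nabla f(W_t)\|\\
\le\frac{C_1}{S_T}+\frac1{S_T}\sum_{t=0}^{T-1}\eta_t
\Bigl(C_2\eta_t^\nu+C_3\beta^t+C_4\sum_{i=1}^t\beta^i\eta_{t-i}^\nu+C_5\sum_{i=0}^t\beta^ib_{t-i}^{-1/q}\Bigr).
\end{multline*}
Under {\rm(C1)}, the right side is $O(1/S_T)$. If $\beta=0$, the term containing $C_3$ may be omitted.
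\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Combine \eqref{eq:main} with \eqref{eq:l1}. If $\beta=0$, then $M_0=G_0$, and Proposition \ref{prop:pair} with $U=(G_0-g_0)/\|G_0-g_0\|$ (zero if $G_0=g_0$) gives $C_3\le C_5b_0^{-1/q}$. In that case $r_t\le C_2\eta_t^\nu+C_5b_t^{-1/q}$ for all $t\ge0$.
\end{proof}

Replacing $\kappa$ by its upper bound $2\sqrt n$ gives Theorems 4.2 and 5.2 of \citet{iiduka2026}, with two corrections to the latter. First, $M_0$ is random, so $C_3$ needs the expectation written above. Second, $C_5$ is printed there with the factor $2^{(3-p)/p}$, whereas Lemma 5.1(i) of that paper yields $2\cdot2^{(2-p)/p}=2^{2/p}$, the factor in its Theorem 4.2. For $n\ge6$ we have $\kappa\le2^{1/p}\sqrt n$, so our bound implies the printed one as well.

Lemma \ref{lem:descent} also contains the rate in $T$ that \citet{liu2025} obtained for normalized SGD with momentum. For $\nu=1$, $b_t=1$, and $\eta_t=\eta$, it bounds $\frac1T\sum_{t<T}\E\|g_t\|$ by a constant times
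\[
\frac1{\eta T}+\frac1{(1-\beta)T}+\frac\eta{1-\beta}+(1-\beta)^{1/q}.
\]
This is $O(T^{-\frac{p-1}{3p-2}})$ when $1-\beta=T^{-\frac p{3p-2}}$ and $\eta=T^{-\frac{2p-1}{3p-2}}$.

\subsubsection{Lower convergence bound}
Theorems 4.3 and 5.3 of \citet{iiduka2026} assume local convexity and bound $\sum_{t=s}^{T-1}\eta_t\E\|g_t\|$ from below by $n^{-1/2}\inf_{t\ge s}(\E f(W_s)-\E f(W_t))$. The choice $t=s$ shows that this infimum is at most zero, so those inequalities always hold. A positive constant is also available without convexity.

\begin{thm}\label{thm:lower}
Suppose that {\rm(C1)} holds, let $s\ge0$, and suppose that $\E\|g_\tau\|>0$ for some $\tau\ge s$. Then, as $T\to\infty$,
\[
\frac{\sum_{t=s}^{T-1}\eta_t\E\|\nabla f(W_t)\|}{\sum_{t=s}^{T-1}\eta_t}
=\Theta\Biggl(\frac1{\sum_{t=s}^{T-1}\eta_t}\Biggr).
\]
\end{thm}

The existence of $\tau$ is necessary, since the left side vanishes otherwise.

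\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $T>\tau$, the numerator lies between $\eta_\tau\E\|g_\tau\|>0$ and $C_1+\sum_{t=0}^\infty\eta_tr_t<\infty$.
\end{proof}

\section{Comparison with Mini-batch SGD}
For completeness, we recall the standard argument for the rate against which Muon is compared (see \citealp{fatkhullin2025}; \citealp[Section 3]{iiduka2026}). In this section $W_{t+1}=W_t-\eta_tG_t$, $1+\nu\le p$, and $\sum_t\eta_t^{1+\nu}<\infty$. Induction using (A1) and (A2) gives $\E\|W_t\|^{1+\nu}<\infty$, so the expectations below are finite. Convexity and (A2) give $\E\|G_t\|^{1+\nu}\le2(1+\E\|g_t\|^2+\sigma^{1+\nu})$. Hence, by \eqref{eq:smooth},
\[
\E f(W_{t+1})\le\E f(W_t)-\eta_t(1-2L\eta_t^\nu)\E\|g_t\|^2+2L(1+\sigma^{1+\nu})\eta_t^{1+\nu}.
\]
Since $\eta_t\to0$, summing gives $\sum_t\eta_t\E\|g_t\|^2<\infty$. Thus $\min_{t<T}\E\|g_t\|$ is $O(S_T^{-1/2})$ for SGD, whereas it is $O(S_T^{-1})$ for Muon under (C1). This comparison of guarantees per iteration is the sense in which Muon is faster.

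\section{Conclusion}
We proved the convergence of Muon under H\"older smoothness and heavy-tailed noise from one inequality, \eqref{eq:main}. The heavy tails enter only in Proposition \ref{prop:pair}, where the bounded update supplies the second moment that the noise may lack. The rate follows on dividing by $S_T$, and the almost sure statement follows from Fatou's lemma.

\appendix
\section{Example concerning the constant $C_5$}\label{app:constant}
This example is not used in the proofs above. It shows that the printed value $C_5=2^{(3-p)/p}(1-\beta)\sqrt n\,\sigma$ in Theorem 5.2 of \citet{iiduka2026} cannot hold in all dimensions.

Take $m=n=\nu=1$, $p=2$, $\beta=\frac12$, $\sigma=3/\sqrt2$, and $W_0=M_{-1}=0$. Sample uniformly from the two losses $w^2/2\pm\sigma w$, so that $f(w)=w^2/2$, $L=1$, and $f^\star=0$. For $k\in\mathbb{N}$, set $\eta_t=1/(k+t)$ and $b_t=(k+t)^2$, except that $\eta_1=1$, $\eta_2=8$, and $b_1=1$.

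Both $(\eta_t)$ and $(b_t^{-1/2})$ lie in $\ell^2$, on which convolution with $(\beta^i)$ is bounded, so (C1) holds. As $k\to\infty$, these sequences converge in $\ell^2$ to $(0,1,8,0,\dots)$ and $(0,1,0,\dots)$, and $\E|M_0|\to0$. The printed upper bound on $\sum_t\eta_t\E|W_t|$ therefore tends to
\[
\tfrac12\cdot65+2\cdot4+\tfrac32\cdot5=48.
\]

Let $\epsilon\in\{\pm1\}$ be the sign of the noise at $t=1$. In probability, $M_1\to\epsilon\sigma/2$, $W_2\to-\epsilon$, and $M_2\to\epsilon(\sigma-2)/4$. Since $\sigma>2$, it follows that $W_3\to-9\epsilon$. Convexity gives $\eta_t|W_t|\ge f(W_t)-f(W_{t+1})$, and Theorem \ref{thm:conv} gives $\liminf_tf(W_t)=0$ almost surely. Hence $\sum_{t\ge3}\eta_t|W_t|\ge W_3^2/2$ almost surely. As $W_2$ and $W_3$ are bounded uniformly in $k$,
\[
\sum_{t=0}^\infty\eta_t\E|W_t|\ge8\,\E|W_2|+\tfrac12\E W_3^2\longrightarrow48.5.
\]
The printed bound thus fails for large $k$ and $T$.

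\end{document}
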